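\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\tEE}{\operatorname{\widetilde{\mathbb{E}}}}
\newcommand{\tPP}{\operatorname{\widetilde{\mathbb{P}}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\mid}{\,|\,}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\par\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}{Proposition.}[section]
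\newtheorem{Cor}{Corollary.}[section]
\newtheorem{Def}{Definition.}[section]
\theorembodyfont{\rm}
\newtheorem{Rem}{Remark.}[section]
\newtheorem{Ex}{Example.}[section]

\begin{document}

\begin{center}
{\bfseries\Large Exact rates of convergence of a Robbins-Monro type\\[1mm]
algorithm for generalized conic functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the exact rates, constants included, of the $L^q$- and almost sure
convergence of the algorithm of Barczy, Nagy, Nosz\'aly and Vincze (2015), in any
dimension and for any norm. We assume neither a density for the underlying measure
nor a Hessian or a homogeneous leading term for the conic function, and we show
that our condition on the step sizes is sharp for the limit theorem behind the
$L^q$-rate.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on a compact set $K\subset\RR^d$. The generalized
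conic function $F_{K,\mu}$ assigns to a point its mean distance from a
$\mu$-distributed random point. For the taxicab distance in the plane, such functions
were studied by Vincze and Nagy \cite{VinNag} in connection with geometric
tomography. Barczy, Nagy, Nosz\'aly and Vincze \cite{BNNV} proposed a recursion
$(X_n)_{n\in\ZZ_+}$ of Robbins-Monro type \cite{RobMon} for finding the minimizer
$X^*$. Their main result \cite[Theorem 3.2]{BNNV} concerns a connected planar
compact body $K$ and a measure of full support that vanishes on horizontal and
vertical lines. It says that $X_n\to X^*$ almost surely and in every $L^q$, provided
that the step sizes decrease, $\sum t_n=\infty$ and $\sum t_n^2<\infty$. It gives
no rate.

Sharp rates are known when the objective has a prescribed shape at its minimizer.
For a positive definite Hessian, asymptotic normality goes back to Chung \cite{Chu},
Sacks \cite{Sac} and Fabian \cite{Fab}, and laws of the iterated logarithm were
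proved by Gaposhkin and Krasulina \cite{GapKra}, Pelletier \cite{Pel}, and Mokkadem
and Pelletier \cite{MokPel}. The rates for recursive medians and quantiles in
\cite{CarCenZit,God,CosGad} belong to the same setting. Kersting \cite{Ker} found
non-normal limit laws in dimension one. For constant step sizes, non-normal limits
at flat minima were observed numerically by Chen et al.\ \cite{CheMouMag} and derived
conditionally by Wang et al.\ \cite{Wan}. The closest result we know is due to
Zhang, Mao and Mukherjee \cite{ZhaMaoMuk}. They prove that the rescaled stationary
laws of the constant step algorithm converge to the invariant law of a Langevin
diffusion. Their objectives are convex $C^2$ functions with a non-degenerate
homogeneous leading term, or coordinatewise sums of such functions. (They allow
Markovian and degenerate noise, which we do not.) A conic function satisfying the
hypotheses of \cite{BNNV} need not have any of these shapes. Its measure may be
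singular, and the rescaled iterates need not have a limit law, see Example
\ref{Ex1}.

In the present paper we find both exact rates without assuming a shape. In Section
\ref{Sec_conic} we attach three objects to $F_{K,\mu}$: the radius $w(s)$ of the
level set at height $s$ above the minimum, the invariant law $\nu_t$ of a Langevin
diffusion at temperature $t$, and the radius $R(s)$ of a level set of the
corresponding quasi-potential. Convexity alone yields estimates for them that are
uniform in $s$ and $t$, and these take the place of a scaling limit.

In Section \ref{Sec_alg} we study the algorithm. Suppose that its noise is
continuous and non-degenerate at $X^*$, and that the steps are regular with
$w(t_n)=o(\sqrt n\,t_n)$. We prove that
\[
 \EE\|X_n-X^*\|^q\sim\int\|x-X^*\|^q\,\nu_{t_n}(\dd x)\asymp w(t_n)^q ,
\]
see Theorem \ref{Thm_Lq}, and, if $t_n\log n\to0$, that
\[
 \limsup_{n\to\infty}\frac{\|X_n-X^*\|}{R(t_n\log N_n)}=1\quad\text{almost surely,
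 where}\quad N_n:=\sum_{k=1}^n\frac{t_k^2}{w(t_k)^2},
\]
see Theorem \ref{Thm_as}. We are not aware of an earlier law of the iterated
logarithm for a convex objective of unrestricted shape. For the algorithm of
\cite{BNNV} the assumption on the noise holds automatically in each coordinate, and
both formulas become explicit, see Corollary \ref{Cor_taxi}. The restriction on the
steps is sharp in the sense of Proposition \ref{Pro_sharp}. For the remaining steps
admitted in \cite{BNNV}, among them $t_n=1/n$, we obtain only an upper bound,
Proposition \ref{Pro_all}, which contains \cite[Theorem 3.2]{BNNV}.

Several of our tools are borrowed. The comparison with a flow is the usual ODE
method, see Bena\"{\i}m \cite{Ben}. The exponential drift argument follows Hajek
\cite{Haj}; see Law et al.\ \cite{LawWalYan} for its use in stochastic approximation.
The quasi-potential is that of Freidlin and Wentzell \cite{FreWen}, and small
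probabilities are estimated through relative entropy as in Dupuis and Ellis
\cite{DupEll}.

\section{Generalized conic functions}\label{Sec_conic}

We write $\|\cdot\|$ for the Euclidean norm, $\partial$ for the subdifferential and
$\cW_q$ for the Wasserstein distance of order $q$; inside $\cW_q$ a random variable
stands for its law. The relation $a_n\sim b_n$ means that $a_n/b_n\to1$, and
$a_n\asymp b_n$ means that this ratio eventually lies between two positive
constants. Constants $c,C>0$ may change from line to line. They depend only on the
norm, the measure, the starting point and the step sequence, and on a subscript if
there is one.

Fix any norm $\|\cdot\|_\circ$ on $\RR^d$, a Borel map $h$ with
$h(z)\in\partial\|\cdot\|_\circ(z)$ for all $z$, and a number $B\geq1$ with
$\|h\|\leq B$.

\begin{Def}
The generalized conic function of a probability measure $\mu$ on a compact set
$K\subset\RR^d$ is
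\[
 F_{K,\mu}(x):=\int_K\|x-p\|_\circ\,\mu(\dd p),\qquad x\in\RR^d.
\]
\end{Def}

Two conditions will be imposed on it.

\smallskip
\noindent{\bf (H.1)} The function $F_{K,\mu}$ has a unique minimizer $X^*$.

\smallskip
\noindent{\bf (H.2)} The norm $\|\cdot\|_\circ$ is differentiable at $X^*-p$ for
$\mu$-almost every $p$, and the matrix
$\Sigma:=\int h(X^*-p)h(X^*-p)^\top\mu(\dd p)$ is non-singular.

\smallskip
Condition (H.1) is in force throughout the paper. Let $\lambda$ and $\Lambda$ be the
smallest and the largest eigenvalue of $\Sigma$, and put
\begin{gather*}
 f:=F_{K,\mu}-F_{K,\mu}(X^*),\qquad g(x):=\int h(x-p)\,\mu(\dd p),\\
 w(s):=\max\{\|x-X^*\|:f(x)\leq s\},\qquad s>0.
\end{gather*}
After a translation we may and do assume that $X^*=0$; we display $X^*$ only in the
main statements. The function $f$ is convex and $B$-Lipschitz, and
$g(x)\in\partial f(x)$. In particular, $\langle g(x),x\rangle\geq f(x)$. By
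\emph{monotonicity} we mean the inequality $\langle\pi-\pi',x-x'\rangle\geq0$ for
$\pi\in\partial f(x)$, $\pi'\in\partial f(x')$. Let $\Sigma(x)$ be the covariance
matrix of $h(x-\cdot)$ under $\mu$.

\begin{Lem}\label{Lem_w}
{\rm(i)} The function $w$ is non-decreasing with $w(0+)=0$, and $s/w(s)$ is
non-decreasing and at most $B$. If $\|x\|\geq w(s)$, then $f(x)\geq s$. If
$f(x)\geq s$, then $f(x)\geq s\|x\|/w(s)$.

\noindent{\rm(ii)} Under {\rm(H.2)} we have $h(x-\cdot)\to h(-\,\cdot)$ in $L^2(\mu)$,
$g(x)\to g(0)=0$ and $\Sigma(x)\to\Sigma$ as $x\to0$. Moreover, $s/w(s)\to0$ as
$s\downarrow0$.
\end{Lem}

\noindent{\bf Proof.}
(i) The level sets are compact and shrink to $\{0\}$, and $w(s)\geq s/B$ by the
Lipschitz property. A point with $f(x)<s$ is interior to $\{f\leq s\}$, so that
$\|x\|<w(s)$. If $s\leq s'$ and $f(x)\leq s'$, then $f(sx/s')\leq s$ by convexity,
whence $s\|x\|/s'\leq w(s)$. This shows that $s/w(s)$ is non-decreasing, and the
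choice $s'=f(x)$ gives the last claim.

(ii) A selection of subgradients of a convex function is continuous at each point
of differentiability. Dominated convergence therefore gives the convergence in
$L^2(\mu)$, and also the differentiability of $f$ at $0$. Since $0$ is the minimizer,
$g(0)=0$ and $f(x)=o(\|x\|)$. The other claims follow.
\proofend

Assume (H.2). For $t>0$ consider the Langevin equation
\begin{equation}\label{SDE}
 \dd Y(r)=-g(Y(r))\,\dd r+\sqrt t\,\Sigma^{1/2}\,\dd W(r),
\end{equation}
where $W$ is a standard Wiener process. Girsanov's theorem provides a weak solution.
By monotonicity, the distance of two solutions driven by the same $W$ does not
increase. Hence there is a unique strong solution by the Yamada-Watanabe theorem,
and its semigroup $(S_r)_{r\geq0}$ does not increase $\cW_2$-distances.

\begin{Lem}\label{Lem_nu}
Assume {\rm(H.2)}. Equation \eqref{SDE} has a unique invariant law $\nu_t$. For
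$t,r>0$, $q\in\NN$ and continuous $\varphi$ with $|\varphi|\leq1$,
\begin{gather}
 |S_r\varphi(x)-S_r\varphi(y)|\leq\frac{\|x-y\|}{\sqrt{\lambda tr}},\label{mix}\\
 c_q\,w(t)^q\leq\int\|x\|^q\,\nu_t(\dd x)\leq C_q\,w(t)^q.\label{numom}
\end{gather}
If $\Sigma=\lambda I$, then $\nu_t$ has a density proportional to
$\exp(-2f/(\lambda t))$.
\end{Lem}

\noindent{\bf Proof.}
First replace $f$ by a mollification, which is again convex. The derivative $J(r)$
of the solution with respect to its starting point then has operator norm at most
$1$. The Bismut-Elworthy-Li formula \cite{ElwLi},
\[
 \langle\nabla S_r\varphi(x),z\rangle
 =\frac1r\EE\Big(\varphi(Y(r))\int_0^r\big\langle(t\Sigma)^{-1/2}J(u)z,
  \dd W(u)\big\rangle\Big),
\]
gives \eqref{mix}. The mollified gradients tend to $g$ boundedly and almost
everywhere, so by Girsanov's formula the laws of the solutions converge in total
variation. This proves \eqref{mix} for $f$. The same approximation carries over the
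classical invariance of the density $\exp(-2f/(\lambda t))$ when $\Sigma=\lambda I$.
Letting $r\to\infty$ in \eqref{mix} shows that there is at most one invariant law.

Write $w=w(t)$, and let $\cL$ be the generator. By Lemma \ref{Lem_w} we have
$\langle g(x),x\rangle\geq t(\|x\|/w-1)$, so that
\[
 \cL\|x\|^{q+1}\leq(q+1)\,t\,\|x\|^{q-1}\Big(C_q-\frac{\|x\|}w\Big)
 \leq\frac tw\big(C_q'w^q-\|x\|^q\big).
\]
If $Y(0)=0$, It\^o's formula yields $r^{-1}\int_0^r\EE\|Y(u)\|^q\dd u\leq C_q'w^q$.
The Krylov-Bogolyubov theorem now gives an invariant law satisfying the upper bound
in \eqref{numom}.

For the lower bound we use that $\int\cL\varphi\,\dd\nu_t=0$ for all
$\varphi\in C^2$ with bounded Hessian. Linear functions and $\|x\|^2$ give
$\int g\,\dd\nu_t=0$ and $\int\langle g(x),x\rangle\,\nu_t(\dd x)=t\tr\Sigma/2$.
Choose a unit vector $z$ with $f(wz)\leq t$. By convexity,
$w\langle g(x),z\rangle\leq t+\langle g(x),x\rangle$, and the right-hand side is
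positive. Thus
\[
 \int|\langle g,z\rangle|\,\dd\nu_t=2\int\langle g,z\rangle^+\,\dd\nu_t\leq Ct/w.
\]
Taking $\varphi(x)=(a^2+\langle x,z\rangle^2)^{1/2}$ with $a>0$, we obtain
$\frac{\lambda t}{6a}\,\nu_t(\|x\|\leq a)\leq Ct/w$. Hence
$\nu_t(\|x\|\leq cw)\leq1/2$ for a suitable $c>0$.
\proofend

We turn to the deterministic counterpart of \eqref{SDE}. A \emph{path} with
\emph{control} $v\in L^2([0,T],\RR^d)$ is an absolutely continuous function $x$
such that, almost everywhere,
\[
 \dot x(r)=v(r)-\pi(r)\qquad\text{with}\quad\pi(r)\in\partial f(x(r)).
\]
The following facts hold for every finite convex function $f$, see Brezis
\cite[Chapter III]{Bre}. Each starting point and control determine exactly one path,
and $(f\circ x)'=\langle\pi,\dot x\rangle$ almost everywhere. Two paths satisfy
\begin{equation}\label{contr}
 \|x(T)-\tilde x(T)\|\leq\|x(0)-\tilde x(0)\|+\int_0^T\|v-\tilde v\|\,\dd r .
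\end{equation}
A \emph{free} path, that is, one with $v=0$, satisfies
\begin{equation}\label{free}
 f(x(T))\leq f(z)+\frac{\|x(0)-z\|^2}{2T},\qquad z\in\RR^d,
\end{equation}
because $f\circ x$ does not increase and
$\frac{\dd}{\dd r}\|x-z\|^2\leq2(f(z)-f(x))$.

\begin{Def}
Assume {\rm(H.2)}. The cost of a path is
$\frac12\int_0^T\langle v,\Sigma^{-1}v\rangle\,\dd r$. The quasi-potential $V(y)$ is
the infimum of the costs of all paths, of any duration, from $X^*$ to $y$. We put
\[
 R(s):=\sup\{\|y-X^*\|:V(y)\leq s\},\qquad \Delta(s):=w(s)^2/s,\qquad s>0 .
\]
\end{Def}

By the Cauchy-Schwarz inequality, a control of duration $T$ and cost $a$ satisfies
\begin{equation}\label{CS}
 \int_0^T\|v\|\,\dd r\leq\sqrt{2\Lambda Ta}.
\end{equation}
The point of the next lemma is that none of its constants depends on $s$.

\begin{Lem}\label{Lem_V}
Under {\rm(H.2)} the following hold for all $s>0$.

\noindent{\rm(i)} We have $2f/\Lambda\leq V\leq2f/\lambda$. Consequently,
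$w(\lambda s/2)\leq R(s)\leq w(\Lambda s/2)$ and $cw(s)\leq R(s)\leq Cw(s)$.

\noindent{\rm(ii)} If $0<\eta\leq1$, then $R((1+\eta)s)\leq(1+C\sqrt\eta)R(s)$.

\noindent{\rm(iii)} For $M>0$ and $0<\eta<1$ there is $A=A(M,\eta)$ such that every
path with $\|x(0)\|\leq Mw(s)$, cost at most $2s$ and duration $A\Delta(s)$ meets
the set $\{f\leq\eta s\}$.

\noindent{\rm(iv)} For $0<\eta<1$ there are $A=A(\eta)$ and $\delta=\delta(\eta)>0$
such that every point of norm at most $R(s)$ can be joined to a point of norm at
least $(1-\eta)R(s)$ by a path of duration at most $A\Delta(s)$ and cost at most
$(1-\delta)s$.
\end{Lem}

\noindent{\bf Proof.}
(i) Along any path, $(f\circ x)'=\langle\pi,v\rangle-\|\pi\|^2\leq\|v\|^2/4$. This
gives $f\leq\Lambda V/2$. Conversely, let $x$ be the free path from $y$. Its time
reversal on $[0,T]$ is a path with control $2\pi$, whose cost is at most
$\frac2\lambda\int_0^T\|\pi\|^2\dd r\leq2f(y)/\lambda$. The segment from $0$ to
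$x(T)$, traversed at unit speed, costs at most $C\|x(T)\|$, and $x(T)\to0$ by
\eqref{free}. Thus $V\leq2f/\lambda$. The rest follows from Lemma \ref{Lem_w}.

(ii) Let $V(y)\leq(1+\eta)s$, and take a path from $0$ to $y$ of cost at most
$(1+2\eta)s$. By (i) it stays in the ball of radius $Cw(s)$. Resting at $0$ costs
nothing, so we may assume that its duration exceeds $A\Delta(s)$, where $A$ is a
constant to be chosen. Set the control to zero on the longest final interval that
has length at most $A\Delta(s)$ and carries cost at most $2\eta s$. By \eqref{contr}
and \eqref{CS}, the new endpoint $y'$ satisfies
$\|y-y'\|\leq2\sqrt{\Lambda A\eta}\,w(s)$. If the interval is shorter than
$A\Delta(s)$, then the removed cost equals $2\eta s$, and $V(y')\leq s$. Otherwise
\eqref{free} gives $f(y')\leq Cs/A$, so again $V(y')\leq s$ if $A$ is a large enough
constant. Hence $\|y\|\leq R(s)+C\sqrt\eta\,w(s)$.

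(iii) As long as $f(x(r))>\eta s$, Lemma \ref{Lem_w} yields
\[
 \frac{\dd}{\dd r}\|x\|\leq\|v\|-\frac{f(x)}{\|x\|}\leq\|v\|-\frac{\eta s}{w(s)}.
\]
If this lasted until time $A\Delta(s)$, then \eqref{CS} would give
$0\leq M+2\sqrt{\Lambda A}-\eta A$, which fails for large $A$.

(iv) By (ii) there is $\delta=\delta(\eta)>0$ for which some path from $0$ of cost
at most $(1-2\delta)s$ ends at norm at least $(1-\eta/2)R(s)$. This path stays in
the ball of radius $R(s)$, and we may take its duration as long as we wish. Let
$0<\theta<1$. By (iii) it has a final piece of duration at most $C_\theta\Delta(s)$
that starts at a point $z$ with $f(z)\leq\theta^3s$.

Now let $\|y\|\leq R(s)$ and $\kappa:=\theta^2s/w(s)$. Starting from $y$, follow the
free path of the convex function $f+\kappa\|\cdot-z\|$ for the time
$\theta^{-3}\Delta(s)$. For $f$ this is a path with $\|v\|\leq\kappa$, so it costs
at most $\theta s/(2\lambda)$. By \eqref{free}, its endpoint $z'$ satisfies
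\[
 \kappa\|z'-z\|\leq f(z)+\frac{\theta^3\|y-z\|^2}{2\Delta(s)}\leq C\theta^3s,
\]
that is, $\|z'-z\|\leq C\theta w(s)$. Continue from $z'$ with the control of the
final piece above. By \eqref{contr} we arrive at norm at least
$(1-\eta/2-C\theta)R(s)$, at a total cost of at most
$(1-2\delta+\theta/(2\lambda))s$. It remains to choose $\theta=\theta(\eta)$ small.
\proofend

\section{The stochastic algorithm and its rates of convergence}\label{Sec_alg}

Let $(t_k)_{k\in\NN}$ be a non-increasing sequence of positive numbers, and let
$P_1,P_2,\ldots$ be independent with law $\mu$. The algorithm is
\begin{equation}\label{recursion}
 X_0:=x_0\in\RR^d,\qquad X_k:=X_{k-1}-t_kQ_k,\qquad Q_k:=h(X_{k-1}-P_k),
 \quad k\in\NN.
\end{equation}
For the taxicab norm in the plane, with $h$ the vector of signs and the sign of $0$
taken as $1$, this is the recursion of \cite{BNNV}. For the Euclidean norm it is the
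geometric median algorithm of \cite{CarCenZit}. Put
\[
 \cF_k:=\sigma(P_1,\ldots,P_k),\qquad T_n:=\sum_{k=1}^nt_k,\qquad w_n:=w(t_n),
 \qquad\varepsilon_n:=\frac{t_n}{w_n},\qquad N_n:=\sum_{k=1}^n\varepsilon_k^2 .
\]
Then $\EE(Q_k\mid\cF_{k-1})=g(X_{k-1})$. Since
$\langle h(x-p),x\rangle\geq\|x-p\|_\circ-\|p\|_\circ$ tends to infinity with
$\|x\|$, uniformly in $p\in K$, a step taken outside a sufficiently large ball does
not increase the norm. So, after enlarging $B$, we have $\|X_k\|\leq B$ for all $k$.

The exact rates will be proved under the following condition on the steps.

\smallskip
\noindent{\bf (H.3)} We have $t_n\to0$, the sequence $(nt_n)$ is non-decreasing and
unbounded, and $w(t_n)=o(\sqrt n\,t_n)$, that is, $n\varepsilon_n^2\to\infty$.

\smallskip
By Lemma \ref{Lem_w}, Condition (H.3) implies
\begin{equation}\label{slow}
 \frac{t_m}{t_n},\ \frac{w_m}{w_n},\ \frac{\varepsilon_m}{\varepsilon_n}
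 \in\Big[1,\frac nm\Big],\qquad m\leq n.
\end{equation}

\begin{Rem}
Let $t_n=t_1n^{-\gamma}$ with $0<\gamma<1$. If $\gamma\leq1/2$, then (H.3) holds
however flat $f$ is. If $f(x)\geq c\|x\|^a$ near $0$, then it holds whenever
$2\gamma(1-1/a)<1$. This range always contains square summable steps, and for
$a\leq2$ it contains every $\gamma<1$.
\end{Rem}

\subsection{Upper bounds for $(X_k)_{k\in\ZZ_+}$}

We begin by comparing the algorithm with a path. For later use we allow a change of
measure.

\begin{Lem}\label{Lem_track}
Let $m<n$, let $\tPP$ be a probability measure absolutely continuous with respect to
$\PP$, and put
\begin{equation}\label{vk}
 v_k:=g(X_{k-1})-\tEE(Q_k\mid\cF_{k-1}).
\end{equation}
Let $x$ be a path on $[T_m,T_n]$ with $x(T_m)=X_m$ whose control on $[T_{k-1},T_k)$
is $\cF_{k-1}$-measurable, is bounded by $2B$ and has time average $v_k$. Then
\[
 \tEE\max_{m\leq k\leq n}\|X_k-x(T_k)\|^q
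 \leq C_q\Big(\sum_{k=m+1}^nt_k^2\Big)^{q/2},\qquad q\in\NN,
\]
where $C_q$ depends only on $q$ and $B$.
\end{Lem}

\noindent{\bf Proof.}
With $D_k:=X_k-x(T_k)$ and $\zeta_k:=Q_k-\tEE(Q_k\mid\cF_{k-1})$ we have
\[
 D_k=D_{k-1}-\int_{T_{k-1}}^{T_k}\big(g(X_{k-1})-\pi(r)\big)\,\dd r-t_k\zeta_k .
\]
In this integral, $D_{k-1}$ differs from $X_{k-1}-x(r)$ by at most $3Bt_k$. Hence,
by monotonicity,
\[
 \|D_k\|^2\leq\|D_{k-1}\|^2-2t_k\langle D_{k-1},\zeta_k\rangle+Ct_k^2.
\]
Let $D:=\max_k\|D_k\|$, which is bounded, and $\sigma^2:=\sum_{k=m+1}^nt_k^2$. For
$q\geq2$, Burkholder's inequality gives
$\tEE D^{2q}\leq C_q(\sigma^q\tEE D^q+\sigma^{2q})$. As
$\tEE D^q\leq(\tEE D^{2q})^{1/2}$, we get $\tEE D^{2q}\leq C_q\sigma^{2q}$, and
Jensen's inequality finishes the proof.
\proofend

\begin{Pro}\label{Pro_all}
Assume {\rm(H.1)}. For $m<n$ and $q\in\NN$,
\[
 \Big(\EE\sup_{k\geq n}\|X_k-X^*\|^q\Big)^{1/q}
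 \leq w\Big(\frac{B^2}{2(T_n-T_m)}\Big)+C_q\Big(\sum_{k>m}t_k^2\Big)^{1/2}.
\]
In particular, if $\sum t_k=\infty$ and $\sum t_k^2<\infty$, then $X_n\to X^*$
almost surely and in every $L^q$.
\end{Pro}

\noindent{\bf Proof.}
Apply Lemma \ref{Lem_track} to $\tPP=\PP$ and the free path from $X_m$, letting the
horizon tend to infinity, and use \eqref{free} with $z=0$. For the last claim let
first $n$ and then $m$ tend to infinity.
\proofend

Under (H.3) there is a finer bound, which will turn out to have the right order.

\begin{Lem}\label{Lem_tail}
Assume {\rm(H.1)} and {\rm(H.3)}. Then
\begin{equation}\label{growth}
 \lim_{n\to\infty}\ \inf_{w_n\leq\|x\|\leq B}\frac{nt_nf(x)}{\|x\|^2}=\infty,
\end{equation}
and there is a constant $M$ such that
\begin{equation}\label{tail}
 \PP\big(\|X_n\|\geq Mw(Lt_n)\big)\leq e^{-2L},\qquad n\in\NN,\ L\geq1.
\end{equation}
In particular, $\EE\|X_n\|^q\leq C_qw_n^q$ for all $q\in\NN$.
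\end{Lem}

\noindent{\bf Proof.}
Fix $j\in\NN$. If $\|x\|\geq w_j$, the quotient in \eqref{growth} is at least
$nt_nt_j/B^2$, which tends to infinity. Otherwise $w_k\leq\|x\|<w_{k-1}\leq2w_k$ for
some $j<k\leq n$. Then $f(x)\geq t_k$, and the quotient is at least
$k\varepsilon_k^2/4$. Since $j$ is arbitrary, \eqref{growth} follows. Choose $n_0$
such that, for $n>n_0$, the infimum is at least $4$ and $n\varepsilon_n^2\geq1$.

Fix $L\geq1$, let $\theta:=1/(8B^2)$, and put
\[
 a_n:=w(Lt_n),\qquad\beta_n:=\frac{Lt_n}{a_n}\in[\varepsilon_n,B],\qquad
 \psi_n(x):=\Big(1+\frac{\|x\|^2}{a_n^2}\Big)^{1/2},\qquad
 \Phi_n:=e^{\theta L\psi_n(X_n)}.
\]
From $(1-1/n)a_{n-1}\leq a_n\leq a_{n-1}$ we get
$0\leq\psi_n-\psi_{n-1}\leq\psi_n/n$. Let $n>n_0$, condition on $X_{n-1}=x$, and
write $\psi=\psi_n(x)$. The variable $L(\psi_n(X_n)-\psi)$ is bounded in modulus by
$B\beta_n$. By concavity of the square root, its mean is at most
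$-Lt_nf(x)/(a_n^2\psi)+B^2\beta_n^2/(2\psi)$. Hoeffding's lemma therefore gives
$\EE(\Phi_n\mid\cF_{n-1})\leq e^{\theta\Gamma}\Phi_{n-1}$, where
\[
 \Gamma:=\frac{L\psi}n-\frac{Lt_nf(x)}{a_n^2\psi}
  +\frac{B^2\beta_n^2}2\Big(\frac1\psi+\theta\Big).
\]
Suppose that $\psi\geq8B^2$. Then $\|x\|^2\geq a_n^2\psi^2/2\geq a_n^2$. The
subtracted term is at least $\beta_n^2/2$ by Lemma \ref{Lem_w}, and at least
$2L\psi/n$ by the choice of $n_0$. So it is at least $\beta_n^2/4+L\psi/n$, and
$\Gamma\leq-\beta_n^2/8$. If instead $\psi<8B^2$, then $\Phi_{n-1}\leq e^L$, and
$\Gamma\leq CL\beta_n^2$ because $1/n\leq\beta_n^2$. Since $\beta_n\leq B$, in both
cases
\[
 \EE(\Phi_n\mid\cF_{n-1})\leq e^{-\theta\beta_n^2/8}\,\Phi_{n-1}
  +\big(1-e^{-\theta\beta_n^2/8}\big)e^{CL}.
\]
For $n\leq n_0$ we have $a_n\geq w_{n_0}$ and so $\Phi_n\leq e^{CL}$. By induction,
$\EE\Phi_n\leq e^{CL}$ for all $n$, with $C$ independent of $L$. Markov's inequality
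gives \eqref{tail}. The moment bound follows from $w(Lt_n)\leq Lw_n$.
\proofend

\subsection{The exact rate of $L^q$-convergence of $(X_k)_{k\in\ZZ_+}$}

The next lemma compares a stretch of the algorithm with the Langevin diffusion.
Monotonicity replaces the usual Lipschitz condition on the drift.

\begin{Lem}\label{Lem_couple}
Assume {\rm(H.1)}, {\rm(H.2)} and $\EE\|X_k\|^2\to0$. Let $m<n$ vary so that
$m\to\infty$, $n-m\to\infty$ and $(n-m)t_m^2\to0$. Let $t\in[t_n,t_m]$, and let $Y$
solve \eqref{SDE} on $[T_m,T_n]$ with $Y(T_m)=X_m$. Then
\[
 \cW_2(X_n,Y(T_n))\leq\Big(C\Big(1-\frac{t_n}{t_m}\Big)+o(1)\Big)\sqrt{n-m}\;t_m.
\]
\end{Lem}

\noindent{\bf Proof.}
The vectors $\xi_k:=h(-P_k)$ are independent, identically distributed and centered,
with covariance $\Sigma$. Weak convergence together with convergence of second
moments implies convergence in $\cW_2$, so the central limit theorem gives
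\[
 \eta_\ell:=\cW_2\big(\ell^{-1/2}(\xi_1+\cdots+\xi_\ell),\,\mathcal N(0,\Sigma)\big)
 \to0\qquad\text{as }\ell\to\infty.
\]
Fix $\ell$, and cut $\{m+1,\ldots,n\}$ into blocks of length $\ell$ and a shorter
remainder. The vectors $G_k:=t_k^{-1/2}\Sigma^{1/2}(W(T_k)-W(T_{k-1}))$ are
independent with law $\mathcal N(0,\Sigma)$. In each block we couple the $P_k$ with
the increments of $W$ so that $\EE\|\sum_k(\xi_k+G_k)\|^2=\ell\eta_\ell^2$. This is
done independently for different blocks and independently of $X_m$.

It\^o's formula gives $\EE\|Y(r)\|^2\leq\EE\|X_m\|^2+(n-m)t_m^2\tr\Sigma\to0$. Put
$\zeta_k:=Q_k-g(X_{k-1})$. By Lemma \ref{Lem_w}(ii), uniformly in $k$ and $r$,
\begin{equation}\label{small}
 \EE\|g(X_{k-1})\|^2+\EE\|g(Y(r))\|^2+\EE\|\zeta_k-\xi_k\|^2=o(1).
\end{equation}
Let $D_k:=X_k-Y(T_k)$. For a block $j<k\leq j+\ell$ we have $D_{j+\ell}=D_j-U-Z$,
where
\begin{align*}
 U&:=\sum_k\int_{T_{k-1}}^{T_k}\big(g(X_{k-1})-g(Y(r))\big)\,\dd r,\\
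 Z&:=t\sum_k(\xi_k+G_k)+\sum_k(t_k\zeta_k-t\xi_k)+\sum_k(\sqrt{tt_k}-t)G_k.
\end{align*}
Given $X_m$ and the earlier blocks, $Z$ is centered, so
$\EE\langle D_j,Z\rangle=0$. Each of the last two sums in $Z$ has orthogonal terms.
With $\delta:=1-t_n/t_m$, it follows from \eqref{small} that
\[
 \EE\|Z\|^2\leq C(\eta_\ell^2+\delta^2+o(1))\,\ell t_m^2,\qquad
 \EE\|U\|^2=o(t_m^2).
\]
Within the block, $X_{k-1}-Y(r)-D_j$ has $L^2$-norm at most $C\ell t_m$.
Monotonicity, the Cauchy-Schwarz inequality and \eqref{small} thus give
$\EE\langle D_j,U\rangle\geq-o(t_m^2)$. Altogether,
\[
 \EE\|D_{j+\ell}\|^2\leq\EE\|D_j\|^2+C(\eta_\ell^2+\delta^2+o(1))\,\ell t_m^2,
\]
where $C$ does not depend on $\ell$. The remainder changes $D$ by at most
$C\ell t_m=o(\sqrt{n-m}\,t_m)$ in $L^2$. We sum over the blocks and finally let
$\ell\to\infty$.
\proofend

\begin{Thm}\label{Thm_Lq}
Assume {\rm(H.1)--(H.3)}. Then, for every $q\in\NN$,
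\begin{equation}\label{W}
 \cW_q(X_n,\nu_{t_n})=o(w(t_n))\qquad\text{as }n\to\infty,
\end{equation}
and consequently
\[
 \EE\|X_n-X^*\|^q\sim\int\|x-X^*\|^q\,\nu_{t_n}(\dd x)\asymp w(t_n)^q .
\]
\end{Thm}

\noindent{\bf Proof.}
Fix $A>0$ and put $m:=n-\lceil A/\varepsilon_n^2\rceil$. By Lemma \ref{Lem_w}(ii) we
have $n-m\to\infty$, and by (H.3) we have $m/n\to1$. In view of \eqref{slow},
$t_m\sim t_n$, $w_m\sim w_n$ and $(n-m)t_m^2\sim Aw_n^2\to0$. By Lemma
\ref{Lem_tail} we may apply Lemma \ref{Lem_couple} with $t=t_n$, which gives
$\cW_2(X_n,Y(T_n))=o(w_n)$.

Let $\varphi$ be $1$-Lipschitz with $|\varphi|\leq1$. Using \eqref{mix}, the
invariance of $\nu_{t_n}$, the moment bounds in Lemmas \ref{Lem_nu} and
\ref{Lem_tail}, and $t_n(T_n-T_m)\geq Aw_n^2$, we obtain
\[
 \Big|\EE\varphi\Big(\frac{X_n}{w_n}\Big)
  -\int\varphi\Big(\frac x{w_n}\Big)\nu_{t_n}(\dd x)\Big|
 \leq o(1)+\frac{\EE\|X_m\|+\int\|x\|\,\nu_{t_n}(\dd x)}
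               {\sqrt{\lambda t_n(T_n-T_m)}}
 \leq o(1)+\frac C{\sqrt A}.
\]
As $A$ is arbitrary, the left-hand side tends to $0$. Both sequences of rescaled
laws have bounded moments of all orders. Hence every subsequence has a further
subsequence along which both converge in $\cW_q$, and the two limits coincide. This
proves \eqref{W}. The asymptotics of the moments follow from Minkowski's inequality
and \eqref{numom}.
\proofend

The last requirement in (H.3) cannot be relaxed.

\begin{Pro}\label{Pro_sharp}
Assume {\rm(H.1)} and {\rm(H.2)}, and suppose that $f(x)\geq c\|x-X^*\|^a$ near
$X^*$ for some $a<\infty$. Let $t_n=t_1n^{-\gamma}$ with $0<\gamma<1$. Then
\eqref{W} holds for all $q\in\NN$ if and only if $w(t_n)=o(\sqrt n\,t_n)$.
\end{Pro}

\noindent{\bf Proof.}
Only the necessity for $\gamma>1/2$ needs proof. Assume \eqref{W} for $q=2$. By
\eqref{numom},
\[
 \sigma_n:=(\EE\|X_n\|^2)^{1/2}\asymp w_n=O(n^{-\gamma/a}).
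\]
Put $\omega_n:=\sqrt n\,t_n/\sigma_n$, and suppose that $\liminf\omega_n<A<\infty$.
Fix $0<\delta<1$ and let $n=\lfloor(1+\delta)m\rfloor$, so that
$1-t_n/t_m\leq\delta$. Apply Lemma \ref{Lem_couple} with $t=t_m$. Since
$\cW_2(Y(T_n),\nu_{t_m})\leq\cW_2(X_m,\nu_{t_m})=o(\sigma_m)$, we get
\[
 |\sigma_n-\sigma_m|\leq\cW_2(X_n,X_m)\leq\big(CA\delta^{3/2}+o(1)\big)\sigma_m
 \qquad\text{whenever }\omega_m\leq A.
\]
Choose $0<\kappa<\min\{\gamma-1/2,\gamma/a\}$, and then $\delta$ so small that
$1-CA\delta^{3/2}>(1+\delta)^{-\kappa}$. For all large $m$, the inequality
$\omega_m\leq A$ now implies $n^\kappa\sigma_n\geq m^\kappa\sigma_m$, and hence also
$\omega_n\leq A$. By iteration, $\limsup n^\kappa\sigma_n>0$. This contradicts
$\sigma_n=O(n^{-\gamma/a})$.
\proofend

\subsection{The exact rate of almost sure convergence of $(X_k)_{k\in\ZZ_+}$}

We need some standard facts on the relative entropy
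$\Ent(\tilde\mu\mid\mu):=\int\log(\dd\tilde\mu/\dd\mu)\,\dd\tilde\mu$, see, e.g.,
\cite{DupEll}. For bounded measurable $\varphi$,
\begin{equation}\label{DV}
 \Ent(\tilde\mu\mid\mu)\geq\int\varphi\,\dd\tilde\mu-\log\int e^\varphi\,\dd\mu.
\end{equation}
Applied to a multiple of the indicator of an event $E$, this gives
\begin{equation}\label{event}
 \tPP(E)\log\frac1{\PP(E)}\leq\Ent(\tPP\mid\PP)+\log2 .
\end{equation}
Suppose that $\dd\tPP/\dd\PP$ is $\cF_n$-measurable. Let $\tilde\mu_k$ be the
conditional law of $P_k$ given $\cF_{k-1}$ under $\tPP$, and put
$I_k:=\Ent(\tilde\mu_k\mid\mu)$. With $v_k$ as in \eqref{vk}, the chain rule and
Pinsker's inequality give, respectively,
\begin{equation}\label{chain}
 \Ent(\tPP\mid\PP)=\tEE\sum_{k=1}^nI_k,\qquad\|v_k\|^2\leq2B^2I_k .
\end{equation}

\begin{Thm}\label{Thm_as}
Assume {\rm(H.1)--(H.3)} and $t_n\log n\to0$. Then
\[
 \limsup_{n\to\infty}\frac{\|X_n-X^*\|}{R(t_n\log N_n)}=1\qquad\text{almost surely.}
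\]
If $\Sigma=\lambda I$, the denominator equals $w(\frac\lambda2t_n\log N_n)$.
\end{Thm}

\noindent{\bf Proof.}
The last claim is contained in Lemma \ref{Lem_V}(i). Put
\[
 L_n:=\log N_n,\qquad s_n:=t_nL_n,\qquad b_n:=R(s_n).
\]
Since $n\varepsilon_n^2\leq N_n\leq B^2n$, we have $L_n\to\infty$ and $s_n\to0$. By
Lemmas \ref{Lem_w} and \ref{Lem_V}, $b_n\asymp w(s_n)\to0$ and
$t_n\leq s_n=o(b_n)$. Throughout the proof $n$ is large.

\smallskip
\emph{Step 1: time windows.}
For a fixed $A>0$ let $\ell_n:=\lceil2A\Delta(s_n)/t_n\rceil$; note that
$\ell_n\to\infty$. Applying \eqref{growth} at a point with $\|x\|=w(s_n)$ and
$f(x)\leq s_n$, we see that $\ell_n=o(n)$. Also, $1\leq N_k/N_n\leq k/n$ for
$k\geq n$, because $(\varepsilon_k)$ does not increase. By \eqref{slow} and Lemmas
\ref{Lem_w}(i) and \ref{Lem_V}(ii), the ratios $t_k/t_n$, $N_k/N_n$, $s_k/s_n$,
$b_k/b_n$ and $\ell_k/\ell_n$ therefore tend to $1$, uniformly in
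$n\leq k\leq n+3\ell_n$. In particular,
\begin{equation}\label{window}
 T_{n+\ell_n}-T_n\geq A\Delta(s_n),\qquad
 \sum_{k=n+1}^{n+3\ell_n}t_k^2=O(b_n^2/L_n)=o(b_n^2).
\end{equation}
Starting from a large $n_1$, define $n_{j+1}:=n_j+\ell_{n_j}$. The series
$\sum_jN_{n_j}^{-a}$ and $\sum_nN_n^{-a}/\ell_n$ converge or diverge together. From
$w_n\leq w(s_n)\leq L_nw_n$ we get
$c_A\varepsilon_n^2/L_n\leq1/\ell_n\leq C_A\varepsilon_n^2L_n$. By the Abel-Dini
theorem, $\sum_n\varepsilon_n^2N_n^{-a}$ converges exactly when $a>1$. Hence
\begin{equation}\label{series}
 \sum_jN_{n_j}^{-a}\quad\text{converges for $a>1$ and diverges for $a<1$.}
\end{equation}

\smallskip
\emph{Step 2: the upper bound.}
Fix $\eta>0$, and let $0<\delta<1/4$ be small in terms of $\eta$. Take $M$ from
\eqref{tail} and $A=A(M,\delta)$ from Lemma \ref{Lem_V}(iii). Put
$\rho_k:=Mw(t_k\log k)$, which tends to $0$. Let $E_n$ be the event that
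\begin{itemize}
\item[(a)] $\|X_n\|\leq Mw(s_n)$, and $\|X_k\|\leq\rho_k$ for all
 $k\in[n,n+3\ell_n]$;
\item[(b)] $\|X_k\|\geq(1+\eta)b_n$ for some $k\in[n+\ell_n,n+3\ell_n]$.
\end{itemize}
We claim that
\begin{equation}\label{upper}
 \PP(E_n)\leq N_n^{-1-\delta}\qquad\text{for all large }n.
\end{equation}
Suppose that this fails for infinitely many $n$, and for these $n$ put
$\tPP:=\PP(\,\cdot\mid E_n)$. Then
$\Ent(\tPP\mid\PP)=\log(1/\PP(E_n))\leq(1+\delta)L_n$. Below, $k$ runs over
$(n,n+3\ell_n]$. By \eqref{chain} and Markov's inequality, the event
\begin{equation}\label{budget}
 \sum_kI_k\leq(1+2\delta)L_n
\end{equation}
has $\tPP$-probability at least $\delta/(1+2\delta)$.

We next convert entropy into cost. In \eqref{DV} take $\tilde\mu=\tilde\mu_k$ and
\[
 \varphi(p):=\big\langle\Sigma^{-1}v_k,\,g(X_{k-1})-h(X_{k-1}-p)\big\rangle.
\]
Taylor's formula gives
\[
 I_k\geq\langle v_k,\Sigma^{-1}v_k\rangle
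  -\tfrac12\big\langle\Sigma^{-1}v_k,\Sigma(X_{k-1})\Sigma^{-1}v_k\big\rangle
  -C\|v_k\|^3 .
\]
By (a) and Lemma \ref{Lem_w}(ii), $\Sigma(X_{k-1})$ is uniformly close to $\Sigma$
under $\tPP$. So there is $\kappa=\kappa(\delta)>0$ such that, for large $n$ and
$\tPP$-almost surely,
\begin{equation}\label{cost}
 \tfrac12\langle v_k,\Sigma^{-1}v_k\rangle\leq(1+\delta)I_k
 \qquad\text{whenever }\|v_k\|\leq\kappa .
\end{equation}
The other $v_k$ are negligible: on the event \eqref{budget}, the second part of
\eqref{chain} gives
\begin{equation}\label{big}
 \sum_kt_k\|v_k\|\mathbf 1_{\{\|v_k\|>\kappa\}}\leq4B^2s_n/\kappa=o(b_n).
\end{equation}

Let $x$ be the path with $x(T_n)=X_n$ and control $v_k$ on $[T_{k-1},T_k)$. By Lemma
\ref{Lem_track} and \eqref{window}, we have $\max_k\|X_k-x(T_k)\|\leq\delta b_n$ with
$\tPP$-probability tending to $1$. Hence there is an outcome in $E_n$ for which this
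bound and \eqref{budget}--\eqref{big} all hold. Fix it, and replace by zero those
$v_k$ whose norm exceeds $\kappa$. The new path starts at norm at most $Mw(s_n)$,
and its cost is at most $(1+\delta)(1+2\delta)s_n\leq(1+4\delta)s_n$. By (b),
\eqref{contr} and \eqref{big}, after a time of at least $A\Delta(s_n)$ it is at a
point $y$ with
\[
 \|y\|\geq(1+\eta-2\delta)b_n.
\]
By Lemma \ref{Lem_V}(iii) it has by then met $\{f\leq\delta s_n\}$, where
$V\leq2\delta s_n/\lambda$. Therefore $V(y)\leq(1+4\delta+2\delta/\lambda)s_n$, and
Lemma \ref{Lem_V}(ii) gives $\|y\|\leq(1+C\sqrt\delta)b_n$, with $C$ independent of
$\delta$. For small $\delta$ the two bounds on $\|y\|$ are incompatible. This proves
\eqref{upper}.

By \eqref{tail} with $L=\log k$ and with $L=L_{n_j}$, by \eqref{series} and by the
Borel-Cantelli lemma, almost surely (a) holds at $n=n_j$ for all large $j$. By
\eqref{upper} and \eqref{series}, almost surely only finitely many $E_{n_j}$ occur.
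So (b) fails at $n=n_j$ for all large $j$. The corresponding intervals contain
$[n_{j+1},n_{j+2}]$, so they cover all large integers. Thus
$\limsup\|X_k\|/b_k\leq1+\eta$ almost surely.

\smallskip
\emph{Step 3: the lower bound.}
Fix $0<\eta<1/3$, and now take $A$ and $\delta$ from Lemma \ref{Lem_V}(iv). Let
$\tau$ be the first $k\geq n$ with $\|X_k\|\geq(1-3\eta)b_n$. We claim that
\begin{equation}\label{lower}
 \PP(\tau\leq n+\ell_n\mid\cF_n)\geq N_n^{-1+\delta/2}
 \qquad\text{for all large }n.
\end{equation}
By the Markov property we may fix $X_n=y$, and we may assume that $\|y\|<b_n$. All
estimates below are uniform in $y$.

Take the path from $y$ provided by Lemma \ref{Lem_V}(iv) for $s=s_n$, started at
time $T_n$. Continue it freely up to the next time of the form $T_{n'}$; by
\eqref{window} we have $n'\leq n+\ell_n$. Set its control to zero wherever the norm
of the control exceeds $\kappa_n:=(s_n/b_n)^{1/2}\to0$, and call the result $u$. By
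\eqref{contr}, these two changes move the endpoint by at most
$Bt_n+Cs_n/\kappa_n=o(b_n)$. So the path with control $u$ has norm at least
$(1-2\eta)b_n$ at time $T_{n'}$. Let $u_k$ be the average of $u$ over
$[T_{k-1},T_k)$. By Jensen's inequality and $t_k\sim t_n$,
\begin{equation}\label{Jensen}
 \sum_{k=n+1}^{n'}\tfrac12\langle u_k,\Sigma^{-1}u_k\rangle
 \leq(1-\delta+o(1))L_n.
\end{equation}

Define $\tPP$ as follows. For $n<k\leq\min\{\tau,n'\}$, the conditional law of $P_k$
given $\cF_{k-1}$ has $\mu$-density $1+\varphi_k$, where
\[
 \varphi_k(p):=\big\langle\Sigma(X_{k-1})^{-1}u_k,\,g(X_{k-1})-h(X_{k-1}-p)
 \big\rangle .
\]
For all other $k$ it is $\mu$. If $k\leq\tau$, then $\|X_{k-1}\|<b_n$. Hence
$\Sigma(X_{k-1})\to\Sigma$ and $\varphi_k\to0$ uniformly. Since also
$\int\varphi_k\,\dd\mu=0$, the definition makes sense. For
$n<k\leq\min\{\tau,n'\}$, a direct computation gives $v_k=u_k$ and
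\[
 I_k=\big(\tfrac12+o(1)\big)\int\varphi_k^2\,\dd\mu
    =\big(\tfrac12+o(1)\big)\langle u_k,\Sigma^{-1}u_k\rangle .
\]
By \eqref{chain} and \eqref{Jensen}, $\Ent(\tPP\mid\PP)\leq(1-\delta+o(1))L_n$.

Apply Lemma \ref{Lem_track} to the path $x$ whose control is $u$ before $T_\tau$ and
zero afterwards. On $\{\tau>n'\}$ we have $\|X_{n'}-x(T_{n'})\|\geq\eta b_n$. So
$\tPP(\tau\leq n')\to1$ by \eqref{window}, and \eqref{event} yields \eqref{lower}.

For $n=n_j$ the event in \eqref{lower} belongs to $\cF_{n_{j+1}}$. By \eqref{series}
and L\'evy's conditional Borel-Cantelli lemma, almost surely it occurs for
infinitely many $j$. Thus $\limsup\|X_k\|/b_k\geq1-3\eta$ almost surely. Letting
$\eta\downarrow0$ in Steps 2 and 3 completes the proof.
\proofend

\begin{Rem}
The special form of $F_{K,\mu}$ was used only to bound $Q_k$ and $X_k$ and to prove
Lemma \ref{Lem_w}(ii). Theorems \ref{Thm_Lq} and \ref{Thm_as} therefore hold for the
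stochastic subgradient method with independent, identically distributed samples on
any convex function with a unique minimizer, provided that the iterates and the
unbiased stochastic subgradients are bounded by a constant, and that the latter are
$L^2$-continuous at the minimizer with non-singular covariance there.
\end{Rem}

\subsection{The taxicab norm}

We return to the setting of \cite{BNNV}. Thus $d=2$, the norm is the taxicab norm,
$K$ is a compact body, and Conditions (C.1)--(C.4) of that paper hold: $K$ is
connected, and $\mu$ is a probability measure with support $K$ that vanishes on
horizontal and vertical lines. Write $X^*=(x_1^*,x_2^*)$ and
$X_n=(X_n^{(1)},X_n^{(2)})$. Let $\mu_1,\mu_2$ be the marginals of $\mu$, and put
\[
 f_i(x):=\int\big(|x-p|-|x_i^*-p|\big)\,\mu_i(\dd p),\qquad x\in\RR,\ i=1,2.
\]
Define $w^{(i)}$ and $N_n^{(i)}$ from $f_i$ as $w$ and $N_n$ were defined from $f$.

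\begin{Cor}\label{Cor_taxi}
Assume {\rm(C.1)--(C.4)} and {\rm(H.3)}. Then, for $q\in\NN$ and $i=1,2$,
\[
 \EE|X_n^{(i)}-x_i^*|^q\sim
 \frac{\int_\RR|x-x_i^*|^q\,e^{-2f_i(x)/t_n}\,\dd x}
      {\int_\RR e^{-2f_i(x)/t_n}\,\dd x},
 \qquad \EE\|X_n-X^*\|^q\asymp w(t_n)^q.
\]
If $t_n\log n\to0$, in particular if $\sum t_n^2<\infty$, then
\[
 \limsup_{n\to\infty}
 \frac{|X_n^{(i)}-x_i^*|}{w^{(i)}\big(\frac12t_n\log N_n^{(i)}\big)}=1
 \qquad\text{almost surely.}
\]
Moreover, {\rm(H.2)} holds, so that Theorems \ref{Thm_Lq} and \ref{Thm_as} apply to
$X_n$ itself, unless $\mu$ is carried by two opposite quadrants with vertex $X^*$.
\end{Cor}

\noindent{\bf Proof.}
Condition (H.1) holds by \cite[Corollary 2.1]{BNNV}, and
$f(x_1,x_2)=f_1(x_1)+f_2(x_2)$. The sequence $(X_n^{(i)})$ is the recursion
\eqref{recursion} in dimension one for the atomless measure $\mu_i$. It satisfies
(H.1), and also (H.2) with $\Sigma=1$. Since
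$\max_iw^{(i)}\leq w\leq\sqrt2\max_iw^{(i)}$, it satisfies (H.3) as well, and the
displayed formulas follow from Theorems \ref{Thm_Lq} and \ref{Thm_as} and Lemma
\ref{Lem_nu}. Note that square summable non-increasing steps are $O(n^{-1/2})$.

The taxicab norm is differentiable off the coordinate axes. If the upper right
quadrant at $X^*$ has mass $a$, then $\Sigma$ has diagonal entries $1$ and
off-diagonal entries $4a-1$. It is singular only for $a\in\{0,1/2\}$.
\proofend

\begin{Ex}\label{Ex1}
Let $t_n=t_1n^{-\gamma}$ with $0<\gamma<1$. Both measures below satisfy
(C.1)--(C.4), with $X^*=0$ and $\Sigma=I$.

\noindent(i) Let $\mu$ be uniform on $K=\{(x,y):|y|\leq|x|\leq1\}$. On $[-1,1]^2$ we
have $f(x,y)=|x|^3/3+y^2-|y|^3/3$, so the Hessian at $0$ is singular and
$w(s)\sim(3s)^{1/3}$. By Proposition \ref{Pro_sharp}, \eqref{W} holds for all $q$
exactly when $\gamma<3/4$. In that case $N_n\asymp n^{1-4\gamma/3}$, and
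\[
 \EE\|X_n\|^q\sim\frac{\Gamma((q+1)/3)}{\Gamma(1/3)}\Big(\frac{3t_n}2\Big)^{q/3},
 \qquad
 \limsup_{n\to\infty}\frac{\|X_n\|^3}{t_n\log n}=\frac32-2\gamma
 \quad\text{almost surely.}
\]

\noindent(ii) Let $K=[-1,1]^2$ and $\mu=\mu_1\times\mu_1$. Here $\mu_1$ is the
symmetric law under which the binary digits of the absolute value are independent
and equal $0$ with probability $\theta\in(0,1)$, $\theta\neq1/2$. This law is
singular, and $f_1(x/2)=\theta f_1(x)/2$ for $|x|\leq1$. Hence
$f_1(x)=|x|^a\chi(\log_2|x|)$ for $0<|x|\leq1$, where $a=1-\log_2\theta$ and $\chi$
is positive, continuous, $1$-periodic and not constant. If $2\gamma(1-1/a)<1$, then
Theorems \ref{Thm_Lq} and \ref{Thm_as} give both exact rates. Nevertheless
$t_n^{-1/a}X_n^{(1)}$ has no limit law: by Theorem \ref{Thm_Lq}, its subsequential
limits are the laws with densities proportional to
$\exp(-2|z|^a\chi(u+\log_2|z|))$, $u\in[0,1)$.
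\end{Ex}

\end{document}
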